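# Auditing Adversaries of Unknown Patience to Provably Learn Their Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract**

To deter policy violations at low cost, an organization needs to know what a violation is worth to an employee. The audit algorithm of Blocki, Christin, Datta and Sinha learns this personal benefit by exploiting the employee's impatience, and its running time diverges as her discount factor approaches one. We ask how many audit rounds are needed when her patience is itself private. We assume that the defender commits to randomized fines and that the adversary plays optimally apart from trembles of known probability. We also assume that her benefit is bounded away from the extreme fines and that the final estimate does not affect her later payoffs. Our main result concerns an adversary whose discount sequence is positive and nonincreasing but otherwise arbitrary. Estimating her benefit to within $1/n$ takes $\exp(\Theta(\sqrt{\log n\log\log n}))$ rounds, so the task is easier than scanning all fines and much harder than binary search. If she discounts geometrically with an unknown factor $\delta\in(0,1]$, then $\Theta(\log n)$ rounds are necessary and sufficient, with constants independent of $\delta$.

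## 1 Introduction

Audit mechanisms set fines and inspection levels according to the benefit that an insider draws from a violation. That benefit is private, and an insider who knows she is being measured can misbehave strategically. Blocki et al. [1] address this problem with delay. Their algorithm runs a noisy binary search but postpones its reaction to each answer until the adversary no longer cares about it. For accuracy $1/n$ and discount factor $\delta$, their bound on the length of the search is of order $\log^2 n/\log(1/\delta)$ or more. Later work on pricing against strategic buyers refines the use of delay [3, 4, 5, 6], with learning times that still diverge as $\delta\to1$.

The question we study is whether impatience is needed at all. An organization rarely knows how an employee weighs next month against this one. Those weights reflect private matters, such as her plans to change jobs, and need not be geometric. *How many audits does it take to learn the benefit of an adversary about whose patience nothing is known?*

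At a technical level, we keep the repeated audit game of [1], with hidden violations and a trembling hand (Section 3). The adversary has no message channel and receives no side payments. The defender commits to a randomized rule for setting fines and then outputs an estimate, and the adversary responds optimally. We treat learning alone: the estimate does not affect her later payoffs. Some such restriction is needed, since a fully patient adversary can hide a benefit that will be used against her for long enough [2].

Our main contribution is a pair of matching bounds for arbitrary positive nonincreasing discount sequences. The number of rounds required is
$$\exp\!\big(\Theta(\sqrt{\log n\,\log\log n})\big)$$
(Theorems 2 and 3). Equivalently, the best accuracy attainable in $T$ rounds is $T^{-\Theta(\log T/\log\log T)}$. The lower bound holds even with perfect inspection, no trembles, and all weights between $1/2$ and $1$.

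For geometric discounting, which is the setting of [1], we show that patience costs only a constant factor. A single protocol learns the benefit in $O(\log n)$ rounds for every $\delta\in(0,1]$ without knowing $\delta$ (Theorem 1). We discuss consequences in Section 6 and earlier work in Section 7.

## 2 Overview

Suppose that a hospital wants to learn the benefit $I$ that a nurse gets from an improper access to a health record. It cannot pay her, but it can make a later week more or less likely to be lenient. Such changes act as a currency.

With this currency the hospital can ask the nurse to spell out a report $\hat I$ by violating in some weeks and not in others. It can then reward her with a quadratic scoring rule. The difficulty is that spelling has a payoff of its own, which can swamp a reward of order $(I-\hat I)^2$. The hospital therefore takes back the gain from each violation later on. To do so it must know the weight $w_t$ that the nurse gives to week $t$. If it posts the expected fine $\hat I$ and uses an estimate $\hat w_t$, the leftover gain is
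$$(w_t-\hat w_t)(I-\hat I).$$

This leftover is a product of two errors, which allows a bootstrap. In each stage the nurse reports both $I$ and the weights of the next stage. Better reports make the next stage's actions closer to costless, which in turn makes the next reports better. However, reporting one weight takes about $\log n$ rounds, so the stages must shrink by that factor. With $J$ stages that each improve the accuracy by a factor $\lambda$, we need $\lambda^J\approx n$ and spend about $(\log n)^J\lambda^{O(1)}$ rounds. The best choice of $J$ gives our upper bound.

The lower bound shows that this shrinking is unavoidable. A round can reveal fine information only if its own weight has already been revealed almost as finely. Under geometric discounting one number determines all the weights, and the obstacle disappears.

## 3 Model

### 3.1 The Audit Process

We consider one employee and one type of violation. The defender publishes a *protocol* for $T$ rounds. It specifies the distribution of each round's fine, and a final estimate $\hat I$, as functions of the public history. In each round the fine is announced, the adversary acts, and the number of detected violations becomes public.

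### 3.2 Formal Description

**Adversary action space:** In round $t$ the adversary intends $v_t\in\{0,\dots,U\}$ violations. With probability $\epsilon<1/2$, independently across rounds, she trembles. The number is then replaced by a draw from a distribution that may depend on $t$ but not on the history. She knows these distributions and the defender does not. Let $u_t\in[0,1]$ be the number of violations committed, divided by $U$.

**Outcomes:** The inspection level is fixed. Given the number of violations committed, the number detected is drawn independently from a fixed law. It is at most the number committed, and its mean is $\kappa>0$ times that number. Let $z_t$ be the number detected, divided by $\kappa U$. Then $z_t\in[0,1/\kappa]$ and $E[z_t\mid u_t]=u_t$.

**Defender action space:** The *price* $x_t$ is the expected fine per violation, that is, $\kappa$ times the fine. We scale money so that the feasible prices form $[0,1]$.

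**Adversary utility function:** The adversary privately knows her benefit $I\in[a,1-a]$, where $0<a<1/2$, and her weights $w_1\ge\dots\ge w_T>0$. She maximizes
$$E\sum_{t=1}^T w_t\,(I-x_t)\,u_t .$$
Discounting is *geometric* if $w_t=\delta^{t-1}$ for some $\delta\in(0,1]$.

The parameters $U,\epsilon,\kappa,a$ are known to the defender. All constants below may depend on them and on nothing else.

**Definition 1.** *A protocol $n$-learns a class of weight sequences if $\Pr(|\hat I-I|\le 1/n)\ge2/3$ for every $I$, every sequence in the class, all tremble distributions, and every optimal strategy of the adversary.*

We assemble protocols from *modules*. These are disjoint sets of rounds, each of which sets its prices from its own history only. By backward induction the adversary's value is the sum of her values in the modules. Hence an optimal strategy is optimal in each module, after almost every history.

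## 4 Learning Personal Benefit

In this section we develop common tools (Section 4.1) and apply them to geometric discounting (Section 4.2) and arbitrary discounting (Section 4.3). All proofs are in Appendix A.

### 4.1 Building Blocks

A round is *passive* if the defender ignores its outcome. An optimal adversary is myopic in a passive round: she intends $U$ violations if $x_t<I$ and none if $x_t>I$. An *idle* round is a passive round with price $1$.

**Lemma 1 (Payments).** *There is a constant $c\in(0,1]$ with the following property. For all $s,r\in[-c,c]$, some price lottery gives a myopic adversary the expected payoff $w_t(sI+r)$, plus a term that does not depend on $(s,r)$.*

We say that a passive round using this lottery *pays* $sI+r$. Next, let $b=\kappa^2(1/2-\epsilon)^2/16$.

**Lemma 2 (Votes and messages).**

1. *Suppose the adversary intends $U$ in each of $q$ rounds, or $0$ in each. Comparing the average of $z_t$ with $1/2$ reveals which, except with probability $e^{-bq}$. We call this comparison a vote.*
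2. *Suppose each of $N$ rounds is publicly declared live, independently and with probability at least $1/2$. For any set of at most $e^{bN}$ messages, there is a code by which the adversary can send a message using only live rounds, with error probability at most $e^{-bN}$.*

We never assume that she follows the code. We use only that she could, through the following comparison.

**Lemma 3 (Chain).** *Consider a module with stages $1,\dots,J$. Let $D_j,Y_j\ge0$ be determined at the end of stage $j$, let $Y_0$ be fixed, and let*
$$|X_j|\le Y_{j-1}\ \ (1\le j\le J),\qquad Y_j\le D_j/2\ \ (1\le j<J).$$
*Fix a history at the start of stage $j$. Suppose every continuation that is myopic in passive rounds earns $E\sum_{i\ge j}(X_i-D_i)$ plus a common term. Suppose also that one such continuation has $E\sum_{i\ge j}D_i\le h_j$. Then every optimal continuation satisfies $E[D_j]\le4Y_{j-1}+3h_j$.*

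Here $D_j$ will be the scoring loss and $X_j$ the leftover gain from spelling.

When the weights fall quickly, the defender cannot take gains back, but it can search directly. Fix $q$ with $3e^{-bq}\le1/40$, and let $A=500qU/a$.

**Algorithm 1 (Search).** Start from $(y,r)=(1/2,1)$ and repeat the following *probe*.

1. Post each of $y-r$, $y$ and $y+r$, clipped to $[0,1]$, for $q$ rounds. For each, take a vote on whether $I$ is above it.
2. If the votes place $I$ above $y+r$ or below $y-r$, double $r$.
3. Otherwise move $y$ by $r/4$ in the direction of the middle vote, and then multiply $r$ by $0.9$.

**Lemma 4 (Search).** *Suppose the last round of each probe has at least $A$ times the weight of the first round of the next probe. After $K=O(\log n)$ probes, $\Pr(|y-I|>1/n)\le1/10$.*

A *test* tells the defender which method to trust. It opens with $q'$ rounds at price $0$. It then *encloses* an interval of rounds that belong to other modules. It closes with $m=\lceil Aq'/(c\kappa)\rceil$ passive rounds, each paying $-(A/m)(\sum z_t)I$, where the sum is over the opening rounds. The verdict is *steep* if the vote on the opening rounds indicates violation, and *flat* otherwise.

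**Lemma 5 (Test).** *Except with probability $e^{-bq'}$, both of the following hold. If the verdict is flat, the enclosed weights differ by a factor of at most $A$. If it is steep, the first round of the test has at least $A$ times the weight of the last.*

### 4.2 Geometric Discounting

Let $k=\lceil3^6/(c\kappa)\rceil$ and $f(X)=X+X^2+\dots+X^k$. The constants $N_0$ and $\delta_0<1$ are chosen in the proof.

**Algorithm 2 (Geometric weights).** Set $\hat\delta_0=1$. In stage $j=1,\dots,J$, let $N_j=2^jN_0$ and do the following.

1. Write $\big(1-f(X)/f(\hat\delta_{j-1})\big)^6=1+\sum_{i=1}^{6k}g_iX^i$.
2. Play $N_j$ blocks. A block consists of a live round $t$ at price $0$, followed by $6k$ passive rounds, the $i$-th of which pays $g_iz_tI$.
3. Decode the live rounds as a point $(\hat I_j,\hat\delta_j)$. The possible points are the cell centers of a uniform grid on $[a,1-a]\times[\delta_0,1]$ with $\lfloor e^{bN_j/2}\rfloor$ cells per side.
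4. Play $N_j$ pairs of passive rounds. The first round of a pair pays $\frac c2(2\hat I_jI-\hat I_j^2-\hat\delta_j^2)$ and the second pays $c\hat\delta_j$.

Output $\hat I_J$.

**Lemma 6.** *There is a constant $\delta_0<1$ such that Algorithm 2, run for $O(\log n)$ consecutive rounds, has $\Pr(|\hat I_J-I|>1/n)\le1/10$ under geometric discounting with any $\delta\in[\delta_0,1]$.*

The key idea is that a violation in step 2 is worth only $O((\delta-\hat\delta_{j-1})^6)$. This lets the number of correct digits double in every stage. Adding one test and one search covers the remaining values of $\delta$.

**Theorem 1.** *One protocol with $O(\log n)$ rounds $n$-learns the class of all geometric sequences with $\delta\in(0,1]$. For any fixed weights, $\Omega(\log n)$ rounds are necessary.*

### 4.3 Arbitrary Discounting

We first treat a stretch of rounds whose weights differ by a factor of at most $A$. Given a small $\tau>0$, let $L=\ln(1/\tau)$ and set
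$$J=\big\lceil\sqrt{L/\ln L}\,\big\rceil,\qquad \lambda=e^{L/J},\qquad B=\big\lceil\tfrac2b\ln\tfrac{2A}\tau\big\rceil,$$
$$N_j=B^{J+1-j},\qquad \mu=\frac c{4A},\qquad M=\frac{4N_1\lambda^2}{\mu}.$$
Fix grids in $[a,1-a]$ and $[1,A]$, each with at most $2A/\tau$ points and covering radius at most $\tau$.

**Algorithm 3 (Flat weights).** Set $\hat I_0=1/2$, and set $\hat w_t=1$ for the rounds of stage 1. In stage $j=1,\dots,J$, do the following.

1. Play $N_j$ rounds. By a fair public coin, round $t$ is either live with price $\hat I_{j-1}$, or passive and paying $(c/A)\hat w_t$.
2. Decode the live rounds as a grid value $\hat I_j$ and, if $j<J$, a grid value $\hat w_t$ for every round $t$ of stage $j+1$.

After stage $J$, play a *settlement* of $O(JM)$ passive rounds, which pay in equal parts the total
$$\sum_{j=1}^JM(2\hat I_jI-\hat I_j^2)\;-\;\mu\sum_t\hat w_t^2\;-\sum_{t\text{ live}}\hat w_tz_t(I-x_t).\tag{1}$$
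Output $\hat I_J$.

**Lemma 7.** *For small $\tau$, Algorithm 3 takes $\exp(O(\sqrt{L\log L}))$ rounds. If their weights differ by a factor of at most $A$, then $E(\hat I_J-I)^2\le3\tau$.*

Now place a copy of Algorithm 3 between each two consecutive probes of Algorithm 1. Either some copy has flat weights, or the probes are far enough apart in weight for the search to work.

**Theorem 2.** *One protocol with $\exp(O(\sqrt{\log n\log\log n}))$ rounds $n$-learns the class of all positive nonincreasing sequences.*

## 5 Limits of Learning

In this section we show that Theorem 2 is optimal up to the constant in the exponent.

**Theorem 3.** *Every protocol that $n$-learns the nonincreasing sequences in $[1/2,1]$ has $\exp(\Omega(\sqrt{\log n\log\log n}))$ rounds. This holds for every choice of $U,\epsilon,\kappa,a$, even if the defender knows the tremble distributions.*

We draw the *type* $\theta=(I,w_1,\dots,w_T)$ uniformly from the box
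$$\mathcal B=[a,1-a]\times\prod_{t=1}^T\Big[1-\frac t{2T},\ 1-\frac{t-1}{2T}\Big].$$
All its weight sequences are nonincreasing. We take $T$ large, so every side has length at least $1/(2T)$.

Let $h$ be a public history that ends with the announcement of $x_t$. Let $Q_h(v;\theta)$ be the expected payoff, from round $t$ on, of intending $v$ and then playing optimally. Define the value and the *regret* by
$$V_h(\theta)=\max_vQ_h(v;\theta),\qquad R_h(v;\theta)=V_h(\theta)-Q_h(v;\theta).$$
These are defined for every $\theta\in\mathbb R^{T+1}$. Each type plays her smallest action of zero regret, and $h_t$ denotes the history she reaches in round $t$.

A *shift* is a vector that changes only $I$ or only the weights. Along a shift, the payoff of a fixed strategy is affine, so $Q_h$ and $V_h$ are convex.

**Lemma 8 (Stability).** *Fix a shift $d$ with $\|d\|_\infty\le\sigma$. With probability at least $1-16/T$ over $\theta$ and her play, for all $t$ and $v$,*
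$$R_{h_t}(v;\theta+d)\le2R_{h_t}(v;\theta)+2T^5\sigma^2,\qquad R_{h_t}(v;\theta)\le2R_{h_t}(v;\theta+d)+T^5\sigma^2.\tag{2}$$

Let $\mathrm{Tie}(s)$ be the number of rounds of $\theta$'s play in which two distinct actions both have regret at most $s^2$. The proof of Theorem 3 has two parts. An accurate protocol needs at least one very close tie. Moreover, each tie at scale $s$ requires $\Omega(\log T)$ ties at scale $T^{12}s$. Since there are only $T$ rounds, the second step can be repeated only $O(\log T/\log\log T)$ times.

## 6 Predictions and Interventions

*Prediction 1: Uncertainty about an employee's time preferences matters more than their level.* By Theorem 1, a fully patient employee can be measured about as quickly as an impatient one. By Theorem 3, private irregularities in a nearly constant discount sequence rule out every polylogarithmic bound.

*Prediction 2: Perfectly predictable audits learn slowly from patient employees.*

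**Proposition 1.** *If $\epsilon=0$, $\kappa=1$ and $\delta=1$, every deterministic protocol needs $\Omega(n)$ rounds to $n$-learn.*

*Suggested Intervention:* Commit to lotteries over fines. By Theorem 1, they reduce the $\Omega(n)$ rounds of Proposition 1 to $O(\log n)$.

## 7 Related Work

**Learning from strategic agents:** The game and the goal of estimating $I$ come from Blocki et al. [1]. Their algorithm ends with dummy rounds that dilute any later use of the estimate. We do not model later use, and we compare only with the search that precedes those rounds.

Amin et al. [2], Mohri and Muñoz Medina [3], Drutsa [4] and Haghtalab et al. [5] bound a seller's regret against a discounting buyer. Haghtalab et al. also treat an unknown discount factor, with guarantees that grow with $1/(1-\delta)$. Zuo [6] obtains optimal regret using menus, with search phases whose length also grows with $1/(1-\delta)$. Regret measures the use of information, so these results neither imply nor follow from ours.

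Kalinin [7] gives a posted-price mechanism that elicits the value of a buyer who is known not to discount. Han et al. [8] count the rounds needed to identify an agent who best responds in each round. Chase and Prasad [9] learn time preferences from observed choices. We know of no earlier bound that is logarithmic uniformly in $\delta$, and of no earlier determination of the learning time for private discount sequences.

**Techniques:** Elicitation by random prices and quadratic scores goes back to Becker et al. [10] and Brier [11]. Guo and Hörner [12] use future allocations as a currency. Offsetting the payoff of actions so that they can carry messages is familiar from repeated games [13]. The cancelling polynomial in Algorithm 2 is in the spirit of high-order sigma-delta quantization [14]. Algorithm 1 combines backtracking search [15] with the delays of [1, 4], and we claim no novelty for it. The union bound in Theorem 3, which sets few possible transcripts against many independent perturbations, resembles arguments in smoothed analysis [16].

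## 8 Conclusion

For a committed defender facing an optimizing adversary, learning the benefit does not require impatience. It takes logarithmic time under unknown geometric discounting, and $\exp(\Theta(\sqrt{\log n\log\log n}))$ rounds under unknown nonincreasing discounting. Our constants are large, and our protocols rely on the adversary responding to very small incentives. The constant in the exponent remains open, as does the case of adversaries who optimize only approximately.

## A Proofs

Throughout, $E[u_t\mid v_t]=(1-\epsilon)v_t/U+\epsilon\bar u_t$, where $\bar u_t\in[0,1]$ does not depend on the history.

### A.1 Building Blocks

**Reminder of Lemma 1.** *A passive round can pay $sI+r$ for $|s|,|r|\le c$.*

*Proof.* Post the prices $0,a,1-a,1$ with probabilities $\frac14+p_0,\dots,\frac14+p_3$, where
$$p_1=-\frac r{a(1-\epsilon)},\qquad p_0=\frac s{1-\epsilon}-p_1.$$
Choose $p_2,p_3$ so that the total mass is $1$ and the mean price is $1/2$. These two linear equations have a unique solution. All the $p_i$ are linear in $(s,r)$, so the probabilities are valid when $c$ is small.

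The myopic payoff is $w_t\big[(1-\epsilon)E(I-x_t)^++\epsilon\bar u_t(I-\frac12)\big]$. The part that depends on $(s,r)$ is $w_t(1-\epsilon)(p_0I+p_1(I-a))=w_t(sI+r)$. □

**Reminder of Lemma 2.** *Votes and messages have exponentially small error.*

*Proof.* The mean of $z_t$ is at least $1-\epsilon$ when $v_t=U$, and at most $\epsilon$ when $v_t=0$. Its range has length $1/\kappa$. Part 1 follows from Hoeffding's inequality.

For part 2, at most a fraction $e^{-N/8}$ of the words in $\{\pm1\}^N$ lie within distance $N/4$ of a given word. Greedy selection therefore gives at least $e^{N/8}\ge e^{bN}$ words at pairwise distance at least $N/4$. To send the word $\xi$, the adversary intends $U$ in live rounds with $\xi_t=1$, and $0$ in the other live rounds. The defender picks the codeword $\xi'$ that maximizes $\sum_{t\text{ live}}\xi'_t(z_t-\frac12)$.

The variables $\xi_t(z_t-\frac12)\mathbf 1[t\text{ live}]$ are independent, with mean at least $(\frac12-\epsilon)/2$ and range of length $1/\kappa$. Sum them over the positions where $\xi$ differs from a fixed rival. By Hoeffding's inequality, the sum is nonpositive with probability at most $\exp(-N\kappa^2(\frac12-\epsilon)^2/8)=e^{-2bN}$. A union bound over rivals completes the proof. □

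**Reminder of Lemma 3.** *Optimal play has $E[D_j]\le4Y_{j-1}+3h_j$.*

*Proof.* Let $\Sigma=\sum_{i\ge j}D_i$. The hypotheses give
$$-Y_{j-1}-\tfrac32\Sigma\ \le\ \sum_{i\ge j}(X_i-D_i)\ \le\ Y_{j-1}-\tfrac12\Sigma.$$
An optimal continuation earns at least as much as the given one. So under optimal play, $Y_{j-1}-\frac12E\Sigma\ge-Y_{j-1}-\frac32h_j$. The claim follows because $D_j\le\Sigma$. □

**Reminder of Lemma 4.** *The search succeeds if weights drop by a factor $A$ between probes.*

*Proof.* Consider round $t$ of a probe with state $(y,r)$, and let $\rho=\min(r,1)$. Any price posted $j$ probes later is within $2^{j+1}\rho$ of the clipped value of $y$, and its round has weight at most $A^{-j}w_t$. Replacing all prices of later probes by that clipped value therefore changes the payoff of any strategy by at most
$$\sum_{j\ge1}3q\,A^{-j}w_t\,2^{j+1}\rho\ \le\ 24qw_t\rho/A.$$
After this replacement, her action in round $t$ has no effect on her continuation value. Before it, the effect is thus at most $48qw_t\rho/A<aw_t\rho/(10U)$.

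Suppose the unclipped price is at distance at least $r/10$ from $I$. The clipped price is on the same side of $I$, at distance at least $\min(r/10,a)\ge a\rho/5$. A non-myopic action then costs at least $aw_t\rho/(10U)$, so she acts myopically. By Lemma 2, except with probability $1/40$, every vote on such a price is correct. In that case we call the probe *sound*.

Let $e=|I-y|$ and $\Phi=\max(r,4e^2/r)$, and use primes for values after the probe.

- If a sound probe doubles $r$, then $e\ge0.9r$. So $\Phi\ge3.24r$ and $\Phi'\le0.9\Phi$.
- If a sound probe shrinks $r$, then $e\le1.1r$ and $e'\le\max(e-r/4,\,0.35r)\le\max(0.78e,\,0.35r)$. Again $\Phi'\le0.9\Phi$.
- For any probe, doubling gives $\Phi'\le2\Phi$. Shrinking gives $e'\le e+r/4$, and so $\Phi'\le1.5^2\Phi/0.9=2.5\Phi$.

Hence $E\Phi'\le0.94\,\Phi$. Initially $\Phi=1$, and always $\Phi\ge2e$. Markov's inequality gives the result for $K=O(\log n)$. □

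**Reminder of Lemma 5.** *The verdict of a test is correct except with probability $e^{-bq'}$.*

*Proof.* The payments satisfy the bound of Lemma 1 by the choice of $m$. Let $\bar w$ be the average weight of the closing rounds. Up to a constant, her payoff is $I\cdot E\sum_t(w_t-A\bar w)u_t$, summed over the opening rounds.

If the enclosed weights differ by a factor greater than $A$, every coefficient $w_t-A\bar w$ is positive, and she always intends $U$. If the first weight of the test is less than $A$ times the last, every coefficient is negative, and she always intends $0$. At most one of these cases occurs, and Lemma 2 applies to it. □

### A.2 Upper Bounds

**Reminder of Lemma 6.** *Algorithm 2 learns in $O(\log n)$ rounds when $\delta\ge\delta_0$.*

*Proof.* Let $\ell=6k+3$, so that stage $j$ has $\ell N_j$ rounds. Let $s_j=e^{-bN_j/5}$, so that $s_j=s_{j-1}^2$. Choose $N_0$ with $e^{-bN_0}\le1/4$ and $\sum_{j\ge1}25s_j^{1/4}\le1/10$. Then choose $\delta_0<1$ with
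$$\delta_0^k\ge\tfrac12,\qquad(2k)^6(1-\delta_0)\le c/8,\qquad\delta_0^{-\ell}\le e^{b/20},\qquad1-\delta_0\le s_0.$$

We have $f(\hat\delta_{j-1})\ge k/2$, and the coefficients of $f^l$ are at most $k^{l-1}$ for $l\ge1$. Hence $|g_i|\le3^6/k$, and all payments satisfy the bound of Lemma 1.

Let $W_j$ be the weight of the first round of stage $j$, with $W_{j+1}=\delta^{\ell N_j}W_j$. Let $e_j^2=(I-\hat I_j)^2+(\delta-\hat\delta_j)^2$. Up to constants, the blocks of stage $j$ contribute the expectation of
$$X_j=\sum_{t\text{ live}}w_tIu_t\big(1-f(\delta)/f(\hat\delta_{j-1})\big)^6.$$
Since $|f'|\le k^2$ on $[0,1]$, the bracket is at most $2k|\delta-\hat\delta_{j-1}|$ in absolute value. Therefore
$$|X_j|\le Y_{j-1}:=\tfrac c8N_jW_j|\delta-\hat\delta_{j-1}|^5.$$

A pair that starts in round $t$ contributes $\frac c2w_t(I^2+\delta^2-e_j^2)$. So, up to a constant, the pairs contribute $-D_j$, where
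$$\tfrac c2N_jW_{j+1}e_j^2\le D_j\le\tfrac c2N_jW_je_j^2.$$
Since $N_{j+1}=2N_j$, we have $Y_j\le D_j/2$.

By sending the nearest grid point in every remaining stage, the adversary achieves $Ee_i^2\le4e^{-bN_i}$ for all $i\ge j$. The terms $N_ie^{-bN_i}$ at least halve at each step, so we may take $h_j=4cN_jW_je^{-bN_j}$. Lemma 3 now gives, conditionally on the history before stage $j$,
$$Ee_j^2\le\delta^{-\ell N_j}\big(|\delta-\hat\delta_{j-1}|^5+24e^{-bN_j}\big).$$

Suppose $|\delta-\hat\delta_{j-1}|\le s_{j-1}$, which holds for $j=1$. The right side is then at most $s_j^{-1/4}\cdot25s_j^{5/2}$, so $\Pr(e_j>s_j)\le25s_j^{1/4}$. Thus $e_j\le s_j$ for all $j$, except with probability $1/10$. Take the least $J\ge1$ with $s_J\le1/n$. The total length is at most $2\ell N_J=O(\log n)$. □

**Reminder of Theorem 1.** *Geometric discounting takes $\Theta(\log n)$ rounds.*

*Proof.* Choose constants $q'$ and $G$ with $e^{-bq'}\le1/10$ and $A^{-1/G}\ge\delta_0$. Run a test that encloses $G+1$ idle rounds, and let $G'$ be its total length. Then run Algorithm 2. Then run Algorithm 1 with $G'$ idle rounds between probes. Output the estimate of Algorithm 2 if the verdict was flat, and that of Algorithm 1 otherwise.

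A correct flat verdict implies $\delta\ge\delta_0$. A correct steep verdict implies $\delta^{G'}\le1/A$, which gives the hypothesis of Lemma 4. By Lemmas 4, 5 and 6, the failure probability is at most $3/10$.

For the lower bound, draw $I$ uniformly and fix all other randomness. There are at most $(U+1)^T$ possible outputs, and each is accurate on an interval of length $2/n$. Hence $(U+1)^T\cdot2/n\ge\frac23(1-2a)$. □

**Reminder of Lemma 7.** *On flat weights, Algorithm 3 has mean squared error at most $3\tau$.*

*Proof.* The coefficients of (1), viewed as an affine function of $I$, are $O(JM)$. So $O(JM)$ settlement rounds satisfy the bound of Lemma 1. The logarithm of the total length is $O(J\ln B+\ln\lambda)=O(\sqrt{L\log L})$.

Rescale the weights so that their average over the settlement is $1$. This does not change the adversary's preferences, and it puts all earlier weights of the module in $[1,A]$. The passive branch of round $t$ contributes $2\mu w_t\hat w_t$ in expectation, and the live branch contributes $w_t(I-x_t)u_t$ when it occurs. Add (1), use $E[z_t\mid u_t]=u_t$, and complete the squares. Her payoff is a constant plus $E\sum_{j=1}^J(X_j-D_j)$, where
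$$X_j=\sum_{t\text{ live in stage }j}(w_t-\hat w_t)(I-\hat I_{j-1})u_t,\qquad D_j=M(I-\hat I_j)^2+\mu\sum_{t\text{ in stage }j+1}(w_t-\hat w_t)^2.$$
The last sum is empty for $j=J$. Conditionally on a history at the start of stage $j$, the terms that come from earlier stages do not depend on her continuation, as Lemma 3 requires.

Define $D_0$ by the same formula. Then $D_0\le M+\mu N_1A^2\le2M$. By the Cauchy–Schwarz and AM–GM inequalities,
$$|X_j|\le\sqrt{\frac{N_1}{4M\mu}}\;D_{j-1}=\frac{D_{j-1}}{4\lambda}=:Y_{j-1}.$$
For small $\tau$ we have $\lambda\ge2$, so $Y_j\le D_j/2$.

The message of stage $j$ has at most $2N_j/B$ coordinates. The number of messages is thus at most $(2A/\tau)^{2N_j/B}\le e^{bN_j}$. By Lemma 2, she can send the nearest grid values with error probability at most $e^{-bB}\le(\tau/2A)^2$. Each coordinate then has mean squared error at most $2\tau^2$. So we may take $h_j=2J\tau^2(M+\mu N_1)\le4JM\tau^2$.

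Lemma 3 gives $ED_j\le ED_{j-1}/\lambda+12JM\tau^2$. Iterating, and dividing by $M$,
$$E(I-\hat I_J)^2\le2\lambda^{-J}+24J\tau^2=2\tau+24J\tau^2\le3\tau$$
for small $\tau$. □

**Reminder of Theorem 2.** *Arbitrary discounting takes $\exp(O(\sqrt{\log n\log\log n}))$ rounds.*

*Proof.* Run the $K=O(\log n)$ probes of Lemma 4. Between each two consecutive probes, place a test with $Ke^{-bq'}\le1/10$ that encloses a fresh copy of Algorithm 3 with $\tau=1/(30Kn^2)$. If some verdict is flat, output the estimate of the first copy with that verdict. Otherwise output the estimate of the search. The length is as claimed, because $L=O(\log n)$.

Each of the following events has probability at most $1/10$:

- Some verdict is incorrect (Lemma 5).
- Some copy whose weights differ by a factor of at most $A$ errs by more than $1/n$ (Lemma 7 and Markov's inequality).
- The hypothesis of Lemma 4 holds and the search errs by more than $1/n$.

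Suppose none occurs. A flat verdict then selects an accurate copy. If all verdicts are steep, the hypothesis of Lemma 4 holds and the search is accurate. □

### A.3 Lower Bounds

Translating the uniform law on $\mathcal B$ by a shift $d$ changes it by at most $2T^2\|d\|_\infty$ in total variation. We use this fact repeatedly.

**Reminder of Lemma 8.** *The inequalities (2) hold with probability at least $1-16/T$.*

*Proof.* Define
$$\Gamma_h=V_h(\theta+2d)+V_h(\theta-2d)-2V_h(\theta)\ge0.$$
Define $\Gamma$ in the same way from the value $V$ of the whole game.

The function $F(\theta)=V(\theta+2d)-V(\theta)$ is bounded in absolute value by $2T\sigma$ on $\mathcal B$ and on $\mathcal B-2d$. Since $\Gamma=F(\theta)-F(\theta-2d)$,
$$E\,\Gamma\le2\cdot2T\sigma\cdot4T^2\sigma=16T^3\sigma^2.$$

The types $\theta\pm2d$ can imitate $\theta$ before round $t$ and then play optimally. Their payoffs before round $t$ sum to twice that of $\theta$. Hence $E[\Gamma_{h_t}\mid\theta]\le\Gamma$. By Markov's inequality and a union bound, $\Gamma_{h_t}\le T^5\sigma^2$ for all $t$, except with probability $16/T$.

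Now fix $h$ and $v$. Let $g(r)$ be the payoff, from $h$ on, that type $\theta+rd$ gets by following $\theta$'s strategy. It is affine in $r$. The functions
$$\psi(r)=V_h(\theta+rd)-g(r),\qquad\phi(r)=Q_h(v;\theta+rd)-g(r)$$
are convex. They satisfy $\phi\le\psi$ and $R_h(v;\theta+rd)=\psi(r)-\phi(r)$. Moreover $\psi\ge0$, $\psi(0)=0$ and $\psi(2)+\psi(-2)=\Gamma_h$, so $\psi\le\Gamma_h$ on $[-2,2]$.

Convexity gives $\phi(1)\ge2\phi(0)-\phi(-1)\ge-2R_h(v;\theta)-\Gamma_h$. This implies the first inequality in (2). It also gives $\phi(0)\ge2\phi(1)-\phi(2)\ge-2R_h(v;\theta+d)-\Gamma_h$, which implies the second. □

**Reminder of Theorem 3.** *Arbitrary discounting needs $\exp(\Omega(\sqrt{\log n\log\log n}))$ rounds.*

*Proof.* Fix the tremble distributions. By appending idle rounds, we may assume that $T$ exceeds any given constant. Let $J=\lceil2\ln T/\ln\ln T\rceil$ and $\eta=T^{-4-12J}$. We show that $1/n>\eta$. This gives $\ln n=O((\ln T)^2/\ln\ln T)$, which is the claim. Suppose instead that the protocol has accuracy $\eta$.

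Let $\omega$ collect the random seeds for prices, trembles, detection and the output. It is independent of $\theta$. Given $\omega$, a *path* $(v_1,\dots,v_T)$ determines all public histories and the output.

*Step 1: Admissible paths.* Let $d$ be a random shift, independent of $(\theta,\omega)$, with $\|d\|_\infty\le\sigma\le T^{-3}$. Put $\theta'=\theta+d$. Call an action *admissible* if its regret for $\theta'$ is at most $2T^5\sigma^2$. Call a history with two or more admissible actions a *fork*. We record three facts.

(i) Given $(\theta',\omega)$, at most $(U+1)^k$ paths use only admissible actions and pass at most $k$ forks. Indeed, choosing uniformly among the admissible actions produces each such path with probability at least $(U+1)^{-k}$.

(ii) With probability $1-O(1/T)$, the path played by $\theta$ is admissible and passes at most $\mathrm{Tie}(T^3\sigma)$ forks. Indeed, the first inequality in (2) shows that her actions are admissible. The second shows that every admissible action has regret at most $5T^5\sigma^2\le(T^3\sigma)^2$ for $\theta$.

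(iii) The law of $(\theta',d,\omega)$ is within total variation $2/T$ of the *reference law*, under which the three are independent and $\theta'$ is uniform on $\mathcal B$.

*Step 2: There is a close tie.* Take $\sigma=T\eta$, and let $d$ change $I$ by a uniform amount in $[-\sigma,\sigma]$. By (i), given $(\theta',\omega)$, at most one admissible path has no fork. Under the reference law, $I$ is conditionally uniform on an interval of length $2\sigma$. So the output of that path is within $\eta$ of $I$ with probability at most $1/T$. The protocol succeeds with probability at least $2/3$, so (ii) and (iii) give
$$\Pr\big(\mathrm{Tie}(T^4\eta)\ge1\big)\ge\tfrac23-O(1/T).\tag{3}$$

*Step 3: A tie pins down its own weight.* Fix $s\le T^{-12}$, and let $d_1$ be the shift that raises $I$ by $s$. For a history $h$ in round $t$ and actions $v\ne v'$, let $\Delta(\theta)=Q_h(v;\theta)-Q_h(v';\theta)$. Continuation values after round $t$ depend on the type only through $I$ and $w_{>t}=(w_{t+1},\dots,w_T)$. Hence
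$$\Delta(\theta+d_1)-\Delta(\theta)=\frac{(1-\epsilon)(v-v')s}{U}\,w_t+H(h,v,v',I,w_{>t})$$
for some function $H$.

Call the round *pinned* if this expression has absolute value at most $3T^5s^2$ for some $v\ne v'$. Given $h$, $I$ and $w_{>t}$, the values of $w_t$ for which the round is pinned form at most $U^2$ intervals of length at most $12UT^5s$. Their total length is at most $T^6s$.

Suppose $v$ and $v'$ both have regret at most $s^2$ for $\theta$, and (2) holds for $d_1$ with $\sigma=s$. Then $|\Delta(\theta)|\le s^2$ and $|\Delta(\theta+d_1)|\le2s^2+2T^5s^2$, so the round is pinned. By Lemma 8, with probability $1-O(1/T)$ the played path has at least $\mathrm{Tie}(s)$ pinned rounds.

*Step 4: Pinned rounds require many forks.* Take $\sigma=T^9s$, and let $d$ change the weights by independent uniform amounts in $[-\sigma,\sigma]$. Work under the reference law and condition on $(\theta',\omega)$. Then $I$ is fixed, and the weights of $\theta=\theta'-d$ are independent and uniform on intervals of length $2\sigma$.

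Fix a path, which fixes all the histories. Expose the weights in the order $w_T,\dots,w_1$. By Step 3, each round is pinned with conditional probability at most $T^6s/(2\sigma)\le T^{-3}$. So the path has at least $m$ pinned rounds with probability at most $\binom Tm T^{-3m}\le T^{-2m}$.

By (i), at most $T^m$ admissible paths pass at most $m\log_{U+1}T$ forks. Take a union bound over these paths and over $m\ge1$. Except with probability $\sum_{m\ge1}T^{-m}\le2/T$, for every $m\ge1$, each admissible path with at least $m$ pinned rounds passes more than $m\log_{U+1}T$ forks. Combining this with (ii), (iii) and Step 3 gives
$$\Pr\big(\mathrm{Tie}(T^{12}s)\ge\mathrm{Tie}(s)\cdot\log_{U+1}T\big)\ge1-O(1/T).\tag{4}$$

*Step 5: Iteration.* The events in (3) and (4) depend only on $(\theta,\omega)$. Apply (4) with $s=T^{4+12j}\eta$ for $j=0,\dots,J-1$. All these values are at most $T^{-12}$. With probability at least $2/3-O(J/T)>0$, we obtain
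$$\mathrm{Tie}(1)\ge(\log_{U+1}T)^J>T.$$
This is impossible, because there are only $T$ rounds. □

**Reminder of Proposition 1.** *Without any randomness, a fully patient adversary forces $\Omega(n)$ rounds.*

*Proof.* Up to scaling, the payoff of a path is $I$ times its total number of violations, minus its total fine. For each of the $UT+1$ possible totals, fix a path with the smallest fine. For every $I$, one of these paths is optimal. Their outputs must therefore cover $[a,1-a]$ to within $1/n$, and so $(UT+1)\cdot2/n\ge1-2a$. □
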